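\documentclass[letterpaper]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage[inline]{enumitem}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Ar}{A_{\mathrm{r}}}
\newcommand{\Br}{B_{\mathrm{r}}}
\newcommand{\Arm}{A_{\mathrm{r},m}}
\newcommand{\Brm}{B_{\mathrm{r},m}}
\newcommand{\Arp}{A_{\mathrm{r},p}}
\newcommand{\Brp}{B_{\mathrm{r},p}}
\newcommand{\Af}{A_{\mathrm{f}}}
\newcommand{\Bf}{B_{\mathrm{f}}}
\newcommand{\Gf}{G_{\mathrm{f}}}
\newcommand{\Kf}{K_{\mathrm{f}}}
\newcommand{\Av}{A_{\mathrm{v}}}
\newcommand{\Bv}{B_{\mathrm{v}}}
\newcommand{\Ad}{A_{\mathrm{d}}}
\newcommand{\Bd}{B_{\mathrm{d}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
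\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A short proof of the filter-based\\ input-output parameterization\\
of continuous-time linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter gives a short proof of the theorem behind Possieri's derivative
free stabilization method. The plant is linear, time-invariant, strictly
proper, and described by a monic differential equation of order $n$. The
theorem states that $n$th-order filters of its input and output, started at
rest, obey an explicit linear model, which is reachable if the observability
canonical form of the plant is reachable. Here the model is obtained from one
use of the variation of constants formula. Its reachability is seen by reading
the same matrices in discrete time, where the state is a list of past inputs
and outputs. The argument covers any number of inputs and outputs and any
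filter coefficients. For reachable plants and nonpathological sampling, the
rank condition of the method is also proved with a lower order of excitation
and without non-resonance assumptions.
\end{abstract}

\section{Introduction}

The purpose of this letter is to prove by elementary means the main theorem of
Possieri \cite[Thms.~1 and~1']{possieri}. That theorem provides a reachable
state-space model for the filtered input and output of an unknown plant, so
that a stabilizing controller can be computed from data by solving a linear
matrix inequality (LMI). The original proof computes the image of the
reachability matrix of the interconnection of plant and filters, and then a
Kalman decomposition. The proof given here rests on two observations. After an
output injection, the plant is the transpose of the output filter; this gives
the model. After a state feedback, the model has the matrices of a shift
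register that stores past inputs and outputs; this gives reachability.

Expressing the output through filtered signals is a classical idea from
adaptive observers \cite{kreisselmeier,narendra,rizvi}, usually carried out
with transfer functions. The first half of the proof is a time-domain form of
that idea. The closest counterparts of the whole theorem are due to Bosso et
al.\ \cite{bosso1,bosso2}; see the summary in \cite[Lems.~1 and~2]{bosso3}.
They solve a matrix equation for a map from the filter state to the plant
state, and then treat controllability and the transient separately. For
filters whose order is the state dimension, the number of independent filtered
signals is computed by polynomial methods in \cite{chen} and
\cite[Lem.~1]{dinh}. For discrete-time plants, the reachability of the vector
of past inputs and outputs is characterized in \cite[Lem.~13]{berberich}; see
also \cite[Lem.~3.6]{xie}. The second half of the proof borrows the argument of
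\cite{berberich}, which is written out in full. The point made here is that it
also settles the continuous-time question.

Compared with the continuous-time proofs above, the present one has the
following features:
\begin{enumerate*}[label=(\roman*)]
\item it needs no map from the filter state to the plant state, no Kalman
decomposition, and no polynomial algebra;
\item it treats the single-input single-output (SISO) and the multi-input
multi-output (MIMO) cases at once;
\item it places no condition on the eigenvalues of the filters.
\end{enumerate*}
The other noise-free guarantees of the algorithm in \cite{possieri} are then
derived, so that no result of that paper is used.

\subsubsection*{Notation}
The symbols $\col(\cdot)$, $\otimes$, and $\lambda(\cdot)$ stand for vertical
stacking, Kronecker product, and spectrum, and
$(f*g)(t)=\int_0^t f(t-\tau)g(\tau)\,\D\tau$. The $n$ blocks of a vector are
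numbered \emph{from the bottom}, as in $\zeta=\col(\zeta_n,\dots,\zeta_1)$.
Inputs are locally integrable, and differential equations hold almost
everywhere. A sequence $d_1,\dots,d_{N-1}$ is \emph{persistently exciting of
order $L$} if the Hankel matrix with columns $\col(d_k,\dots,d_{k+L-1})$,
$k=1,\dots,N-L$, has full row rank.

\section{The data-driven procedure for output feedback stabilization}

The plant, with $u(t)\in\R^m$ and $y(t)\in\R^p$, is
\[
y^{(n)}+\sum_{i=1}^n A_i\,y^{(n-i)}=\sum_{i=1}^n B_i\,u^{(n-i)}.
\]
As in \cite{possieri}, it is represented in observability canonical form,
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
where $x(t)\in\R^{pn}$, $C=[\,0\ \cdots\ 0\ \ I_p\,]$, and
\[
A=\left[\begin{array}{c|c}
\begin{array}{c}0\\ \hline I_{p(n-1)}\end{array}&
\begin{array}{c}-A_n\\ \vdots\\ -A_1\end{array}
\end{array}\right],\qquad
B=\begin{bmatrix}B_n\\ \vdots\\ B_1\end{bmatrix}.
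\]
The matrix $O=\col(C,CA,\dots,CA^{n-1})$ is invertible, because it is block
anti-triangular with identity blocks on the anti-diagonal.

Choose real numbers $c_1,\dots,c_n,\beta$. Put
$q(s)=s^n+c_1s^{n-1}+\dots+c_n$ and
\[
\Ar=\left[\begin{array}{c}
\begin{array}{c|c}0&I_{n-1}\end{array}\\ \hline
\begin{array}{ccc}-c_n&\cdots&-c_1\end{array}
\end{array}\right],\qquad
\Br=\begin{bmatrix}0\\ \vdots\\ 0\\ 1\end{bmatrix}.
\]
With $A_{\mathrm{r},j}=\Ar\otimes I_j$ and $B_{\mathrm{r},j}=\Br\otimes I_j$,
the input and output filters are
\begin{equation}\label{eq:filters}
\dot\zeta=\Arm\zeta+\Brm u,\qquad \dot\mu=\Arp\mu+\Brp y.
\end{equation}
Their joint state $\chi=\col(\zeta,\mu)$ and the input are filtered again:
\begin{equation}\label{eq:second}
\dot\phi=-\beta\phi+\chi,\quad
\dot\upsilon=-\beta\upsilon+u,\quad
\delta=\chi-\beta\phi.
\end{equation}
Let $\nu=(m+p)n+m$ be the dimension of $\col(\phi,\upsilon)$.
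Algorithm~\ref{alg} summarizes the method of \cite{possieri}.

\begin{algorithm}[htb]
\caption{Derivative free stabilization \cite{possieri}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a trajectory $(u,y)$, the order $n$, $c_1,\dots,c_n,\beta$
\STATE run \eqref{eq:filters} and \eqref{eq:second} from zero initial states
\STATE collect the values of $\delta,\phi,\upsilon$ at times
$0<t_1<\dots<t_N$ as the columns of $\Delta,\Phi,\Upsilon$
\STATE choose $W$ as in Lemma~\ref{lem:data}, and set $\bar\Delta=\Delta W$,
$\bar\Phi=\Phi W$, $\bar\Upsilon=\Upsilon W$
\STATE stop with a failure unless
\begin{equation}\label{eq:rank}
\rank\,\col(\bar\Phi,\bar\Upsilon)=\nu
\end{equation}
\STATE find $Z$ such that
\begin{equation}\label{eq:lmi}
\bar\Phi Z^\top=Z\bar\Phi^\top\succ0,\qquad
\bar\Delta Z^\top+Z\bar\Delta^\top\prec0
\end{equation}
\RETURN the filters \eqref{eq:filters} with $u=\Kf\chi$, where
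\begin{equation}\label{eq:gain}
\Kf=\bar\Upsilon Z^\top(Z\bar\Phi^\top)^{-1}
\end{equation}
\end{algorithmic}
\end{algorithm}

\section{The single-variable and multivariable cases}

This section justifies Algorithm~\ref{alg} for all $m$ and $p$.
Section~\ref{sec:model} contains the main theorem and its consequences for the
data, and Section~\ref{sec:gain} deals with the gain.

\subsection{A model of the filtered input--output data}\label{sec:model}

\begin{assumption}\label{ass:reach}
The pair $(A,B)$ is reachable.
\end{assumption}

In \cite{possieri}, the two polynomials of the plant are assumed coprime in
the SISO case, and the plant is assumed to have a minimal realization of
dimension $pn$ in the MIMO case. Either hypothesis makes \eqref{eq:plant}
minimal \cite{kailath}, and so implies Assumption~\ref{ass:reach}.

Define $F=\Arp^\top$ and
\begin{gather*}
\Af=\left[\begin{array}{c|c}
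\Arm&0\\ \hline
\Brp[\,B_n\ \cdots\ B_1\,]&
\begin{array}{c}
\begin{array}{c|c}0&I_{p(n-1)}\end{array}\\ \hline
\begin{array}{ccc}-A_n&\cdots&-A_1\end{array}
\end{array}
\end{array}\right],\\
\Bf=\col(\Brm,0),\qquad \Gf=\col(0,\Brp C).
\end{gather*}
The next statement contains \cite[Thms.~1 and~1']{possieri}. It is proved in
Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $c_1,\dots,c_n$ be arbitrary. Every solution of \eqref{eq:plant} and
\eqref{eq:filters} with $\chi(0)=0$ satisfies
\begin{equation}\label{eq:model}
\dot\chi(t)=\Af\chi(t)+\Bf u(t)+\Gf\E^{Ft}x(0).
\end{equation}
The pair $(\Af,\Bf)$ is reachable if and only if Assumption~\ref{ass:reach}
holds.
\end{theorem}

\begin{corollary}\label{cor:stab}
If $q$ and $\Af+\Bf\Kf$ are Hurwitz, then the closed loop formed by
\eqref{eq:plant}, \eqref{eq:filters}, and $u=\Kf\chi$ is globally
asymptotically stable.
\end{corollary}

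\begin{proof}
Take any closed-loop solution, and let $\chi^0$ be the response of
\eqref{eq:filters} from rest to the same $u$ and $y$. Since $q$ is Hurwitz,
$\chi-\chi^0$ and $\E^{Ft}$ tend to zero. By Theorem~\ref{thm:main},
\[
\dot\chi^0=(\Af+\Bf\Kf)\chi^0+\Bf\Kf(\chi-\chi^0)+\Gf\E^{Ft}x(0).
\]
Hence $\chi^0$, $\chi$, and $u$ tend to zero. Formula \eqref{eq:output} in
Appendix~\ref{app:main}, applied to $\chi^0$, gives $y\to0$, and then
\eqref{eq:inject} gives $x\to0$. A linear time-invariant system whose solutions
all tend to zero is globally asymptotically stable.
\end{proof}

The following lemma, proved in Appendix~\ref{app:data}, removes the unknown
$x(0)$ from the data. Let
\[
\epsilon(t)=\int_0^t\E^{-\beta(t-\tau)}\Gf\E^{F\tau}x(0)\,\D\tau,\quad
E=[\,\epsilon(t_1)\ \cdots\ \epsilon(t_N)\,].
\]

\begin{lemma}\label{lem:data}
If \eqref{eq:filters} and \eqref{eq:second} start from rest, then
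\begin{equation}\label{eq:delta}
\delta=\dot\phi=\Af\phi+\Bf\upsilon+\epsilon.
\end{equation}
Moreover, $EW=0$ for every $x(0)$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $N>n$, and $W$ is a suitable matrix of rank $N-n$ that depends only on
$c_1,\dots,c_n$, $\beta$, and $t_1,\dots,t_N$.
\item $N>n+1$, $t_k=kT_S$, and $W\in\R^{N\times(N-n-1)}$ is the lower
triangular Toeplitz matrix with first column
$\col(w_{n+1},\dots,w_0,0,\dots,0)$, where
\[
w(s)=\sum_{i=0}^{n+1}w_is^{n+1-i}
=(s-\E^{-\beta T_S})\det(sI-\E^{\Ar T_S}).
\]
\end{enumerate}
\end{lemma}

The rank condition can be enforced by the choice of the input, as shown in
Appendix~\ref{app:rank}.

\begin{proposition}\label{prp:rank}
Let Assumption~\ref{ass:reach} hold, and take $t_k$ and $W$ as in
Lemma~\ref{lem:data}(b). Suppose that no two elements of
$\{-\beta\}\cup\lambda(A)\cup\lambda(\Ar)$ differ by a nonzero integer multiple
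of $2\pi\sqrt{-1}/T_S$. Let $u(t)=d_k$ on $[kT_S,(k+1)T_S)$ for
$k=0,\dots,N-1$. If $d_1,\dots,d_{N-1}$ is persistently exciting of order
$\nu+n+1$, then \eqref{eq:rank} holds.
\end{proposition}

In \cite[Props.~1 and~1']{possieri}, the same conclusion is reached with
excitation of order $2\nu$ and under the further conditions
$-\beta\notin\lambda(\Ar)$ and $\lambda(A)\cap\lambda(\Ar)=\emptyset$. In the
SISO case, the order drops from $4n+2$ to $3n+2$.

\subsection{Computation of a stabilizing gain from data}\label{sec:gain}

The last step is \cite[Thm.~2]{possieri}. Its proof is the standard argument
of De Persis and Tesi \cite{depersis}, included for completeness.

\begin{theorem}\label{thm:lmi}
Suppose that Assumption~\ref{ass:reach} and \eqref{eq:rank} hold and that
$EW=0$. Then \eqref{eq:lmi} is feasible, and the gains \eqref{eq:gain} given by
its solutions are exactly those for which $\Af+\Bf\Kf$ is Hurwitz.
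\end{theorem}

\begin{proof}
By \eqref{eq:delta}, $\bar\Delta=\Af\bar\Phi+\Bf\bar\Upsilon$. Therefore, if
\begin{equation}\label{eq:PK}
\bar\Phi Z^\top=P=P^\top\succ0,\qquad \bar\Upsilon Z^\top=\Kf P,
\end{equation}
then $\bar\Delta Z^\top=(\Af+\Bf\Kf)P$, and the second condition in
\eqref{eq:lmi} is the Lyapunov inequality for $\Af+\Bf\Kf$. Every solution of
\eqref{eq:lmi} satisfies \eqref{eq:PK} with the gain \eqref{eq:gain}, which is
thus stabilizing. Conversely, given a stabilizing gain and a solution
$P\succ0$ of its Lyapunov inequality, \eqref{eq:rank} allows one to solve
\eqref{eq:PK} for $Z$. A stabilizing gain exists by Theorem~\ref{thm:main}.
\end{proof}

Together with Corollary~\ref{cor:stab}, this shows that Algorithm~\ref{alg}
returns a stabilizing controller whenever $q$ is Hurwitz and the hypotheses of
Proposition~\ref{prp:rank} hold.

\section{Conclusions}

The model of the filtered data in \cite{possieri} follows from the variation of
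constants formula, and its reachability reduces to a fact about past samples of
a discrete-time system. The results concern noise-free data and a known order
$n$. Since Assumption~\ref{ass:reach} is also necessary for reachability, an
extension to other plants has to modify the model or settle for a weaker
property, such as stabilizability.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Written out in blocks, $\chi'=\Af\chi+\Bf u$ means
\begin{equation}\label{eq:rows}
\begin{aligned}
\zeta_1'&=u-\textstyle\sum_{i=1}^n c_i\zeta_i,&\quad \zeta_{j+1}'&=\zeta_j,\\
\mu_1'&=\textstyle\sum_{i=1}^n(B_i\zeta_i-A_i\mu_i),&\quad \mu_{j+1}'&=\mu_j,
\end{aligned}
\end{equation}
for $j=1,\dots,n-1$. The prime will be read first as a derivative and then as a
time step.

\emph{The model.}
The matrices $A$ and $F$ differ only in the last block column, so
\eqref{eq:plant} can be written as
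\begin{equation}\label{eq:inject}
\dot x=Fx+\col(f_n,\dots,f_1),\quad f_i=B_iu+(c_iI-A_i)y.
\end{equation}
Let $\col(g_n(t),\dots,g_1(t))=\E^{\Ar t}\Br$, so that $\zeta_i=g_i*u$ and
$\mu_i=g_i*y$. Since $F=\Ar^\top\otimes I_p$ and $C=\Br^\top\otimes I_p$,
transposition gives
\begin{equation}\label{eq:transpose}
C\E^{Ft}=[\,g_n(t)I_p\ \cdots\ g_1(t)I_p\,].
\end{equation}
Variation of constants in \eqref{eq:inject} thus yields
$y=C\E^{Ft}x(0)+\sum_i g_i*f_i$, that is,
\begin{equation}\label{eq:output}
y=C\E^{Ft}x(0)+\sum_{i=1}^n\bigl(B_i\zeta_i+(c_iI-A_i)\mu_i\bigr).
\end{equation}
Substituted in the filter equation $\dot\mu_1=y-\sum_i c_i\mu_i$, this gives
the equation for $\mu_1$ in \eqref{eq:rows} with the added term
$C\E^{Ft}x(0)$. The other equations in \eqref{eq:rows} are those of the
filters. This proves \eqref{eq:model}.

\emph{Reachability.}
The reachable subspace of a pair of matrices is the same in continuous and in
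discrete time. So consider $\chi(k+1)=\Af\chi(k)+\Bf u(k)$ with $\chi(0)=0$.
By \eqref{eq:rows}, the value $v(k)=\zeta_1(k+1)$ can be assigned freely through
$u(k)$. Feed this sequence to
\[
\xi(k+1)=A\xi(k)+Bv(k),\quad z(k)=C\xi(k),\quad \xi(0)=0,
\]
with all signals zero for $k<0$. In blocks, $z=\xi_1$ and
$\xi_i(k+1)=\xi_{i+1}(k)+B_iv(k)-A_iz(k)$, where $\xi_{n+1}=0$. Substituting
each of these equations in the preceding one gives
\[
z(k)=\sum_{i=1}^n\bigl(B_iv(k-i)-A_iz(k-i)\bigr).
\]
This is the recursion for $\mu_1$ in \eqref{eq:rows}. Hence, by induction on
$k$, the state is the list of the last $n$ inputs and outputs:
\[
\zeta_i(k)=v(k-i),\qquad \mu_i(k)=z(k-i).
\]
Put $V=\col(v(k),\dots,v(k+n-1))$. Since $n$ consecutive outputs are the sum of
a free and a forced response,
\[
\chi(k+n)=\col\bigl(V,\ O\xi(k)+MV\bigr)
\]
for a constant matrix $M$. The inputs before time $k$ determine $\xi(k)$. It
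always lies in the reachable subspace of $(A,B)$, and for $k=pn$ it can be any
point of that subspace. The next $n$ inputs $V$ are arbitrary. As $O$ is
invertible, every $\chi$ can be reached if and only if $(A,B)$ is
reachable.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:data}}\label{app:data}

Let $h(t)=\E^{-\beta t}$. Then $\phi=h*\chi$ and $\upsilon=h*u$. Since
$\chi(0)=0$, also $\delta=\dot\phi=h*\dot\chi$. Convolving \eqref{eq:model}
with $h$ gives \eqref{eq:delta}.

By \eqref{eq:transpose}, each entry of $\epsilon$ is a linear combination of
the $n$ known functions $\gamma_i=h*g_i$. For (a), take as columns of $W$ any
$N-n$ independent vectors in the kernel of the $n\times N$ matrix
$[\gamma_i(t_k)]$.

For (b), let $\sigma$ be the shift $(\sigma f)(t)=f(t+T_S)$. Each $\gamma_i$
solves $q(\frac{\D}{\D t})(\frac{\D}{\D t}+\beta)f=0$. On the solution space of
this scalar equation, $\sigma=\exp(T_S\frac{\D}{\D t})$ has characteristic
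polynomial $w$. The Cayley--Hamilton theorem gives
\begin{equation}\label{eq:kill}
w(\sigma)\epsilon=0,
\end{equation}
and the $k$th column of $EW$ is $(w(\sigma)\epsilon)(t_k)$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prp:rank}}\label{app:rank}

As in \cite{possieri}, consider $\kappa=\col(\phi,\upsilon)$. By
\eqref{eq:second} and \eqref{eq:delta},
\begin{equation}\label{eq:kappa}
\dot\kappa=\Av\kappa+\Bv u+\col(\epsilon,0),
\end{equation}
where
\[
\Av=\begin{bmatrix}\Af&\Bf\\0&-\beta I_m\end{bmatrix},\qquad
\Bv=\begin{bmatrix}0\\ I_m\end{bmatrix}.
\]
For every complex $s$, Theorem~\ref{thm:main} and the Hautus test give
\[
\rank[\,sI-\Av\ \ \Bv\,]=m+\rank[\,sI-\Af\ \ \Bf\,]=\nu,
\]
so $(\Av,\Bv)$ is reachable. The lower right block of $\Af$ and the matrix $A$
both have characteristic polynomial $\det(s^nI+\sum_iA_is^{n-i})$. Hence
$\lambda(\Av)=\{-\beta\}\cup\lambda(A)\cup\lambda(\Ar)$. A reachable real pair
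stays reachable under zero-order-hold sampling if no two of its eigenvalues
differ by a nonzero integer multiple of $2\pi\sqrt{-1}/T_S$
\cite[Thm.~3.2.1]{francis}. The sampled pair $(\Ad,\Bd)$ of $(\Av,\Bv)$ is
therefore reachable.

The $k$th column of $\col(\bar\Phi,\bar\Upsilon)$ is
$\bar\kappa_k=(w(\sigma)\kappa)(t_k)$, $k=1,\dots,N-n-1$. Apply $w(\sigma)$ to
\eqref{eq:kappa}. By \eqref{eq:kill} the disturbance disappears, and the input
remains constant on each sampling interval. With $\sigma$ also denoting the
shift of sequences,
\[
(\sigma I-\Ad)\bar\kappa=\Bd\,w(\sigma)d\qquad\text{at }k=1,\dots,N-n-2.
\]
The rest is an annihilator argument of the kind used in \cite{willems}. Let
$\psi(s)=\det(sI-\Ad)$ and $R(s)=\mathrm{adj}(sI-\Ad)\Bd$. Multiplying by the
adjugate, which has degree $\nu-1$, gives
\[
\psi(\sigma)\bar\kappa=R(\sigma)w(\sigma)d
\qquad\text{at }k=1,\dots,N-\nu-n-1.
\]
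Suppose that a row vector $\ell$ annihilates every $\bar\kappa_k$. The
polynomial row $\ell R(s)w(s)$ has degree at most $\nu+n$. By the last
equation, its coefficients form a left null vector of the Hankel matrix of $d$
of depth $\nu+n+1$. Persistency of excitation forces $\ell R(s)w(s)=0$, and so
$\ell(sI-\Ad)^{-1}\Bd=0$. Thus $\ell\Ad^j\Bd=0$ for all $j\geq0$, and
reachability gives $\ell=0$.\hfill$\square$

\end{document}
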